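\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\wh}{\widehat}
\newcommand{\clip}{\operatorname{clip}}

\title{Sharp Transport Budgets for Partition-based Distributionally Robust Optimization with Order Cone Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how large the budgets in the partition-based distributionally robust model of Esteban-P\'erez and Morales must be for its optimal value to bound the out-of-sample cost. Consider $N$ samples in $\R^d$, $m$ convex cells, a correct order cone and the transport cost $\|\cdot\|^r$, $r\ge1$. Suppose that the loss is a maximum of a fixed number of concave functions, which is the hypothesis used to reformulate the model as a finite convex program. We prove that a transport budget of order
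\[
N^{-2r/d}+(m/N)^{2r/(d-1)}+(m/N)^{1/2}
\]
is sufficient, up to a logarithm in two critical dimensions, and that it is necessary in the worst case. The existing guarantee treats $r=1$ and asks for roughly $(m/N)^{1/d}$. Our result needs no restriction on the decision set, no Lipschitz or smoothness bound on the loss, and only a moment of order greater than $2r$. For arbitrary losses, the same formula with $r$ in place of $2r$ is sharp.
\end{abstract}

\section{Introduction}

\emph{Distributionally robust optimization} (DRO) selects the decision whose expected cost is smallest under the least favorable member of an \emph{ambiguity set}. When this set is built from data by optimal transport, its size is governed by a budget. A small budget may lead to a promised cost that is exceeded out of sample, while a large one leads to needlessly cautious decisions. A \emph{finite sample guarantee} specifies a budget for which the promise is kept with high probability. The available guarantees fall into three groups:
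\begin{enumerate}
\item \emph{Coverage-based approach:} The budget is chosen so that the ambiguity set contains the true distribution \cite{MEK,Kuhn}. This works for every loss and every decision set. By \cite{FG}, it leads to a budget of order $N^{-r/d}$ for the cost $\|\cdot\|^r$ in dimension $d>2r$. It is pointed out in \cite{Kuhn} that coverage is not necessary for the guarantee.
\item \emph{Complexity-based approach:} Parametric rates are obtained by restricting the family of losses generated by the decisions, for instance through covering numbers or entropy integrals \cite{SKM,Gao,AIM,LM}. A related route with integral probability metrics is taken in \cite{Fang}. For a fixed, regular, low-dimensional decision problem, these budgets can be smaller than ours. They deteriorate, however, as the decision set becomes richer.
\item \emph{Structure-based approach:} Prior knowledge is built into the ambiguity set. Examples are independence of the coordinates \cite{COB} and an order among the probabilities of the cells of a partition \cite{EM}.
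\end{enumerate}

We study the model of Esteban-P\'erez and Morales \cite{EM}. It has a budget $\rho$ for reweighting $m$ cells and a budget $\varepsilon$ for moving mass inside them. Their central result has two parts. First, for convex cells and piecewise concave losses, the model has a finite convex reformulation \cite[Theorems 1 and 2]{EM}. Second, it has a finite sample guarantee \cite[Theorems 4 and 5]{EM}. The guarantee is coverage-based and assumes $r=1$, $d\neq2$ and light tails. For $d\ge3$, cells of equal mass, common tail constants and confidence $1-\beta$, it prescribes budgets of order
\[
\varepsilon\asymp\big(m\log(m/\beta)/N\big)^{1/d},\qquad \rho\asymp m\sqrt{\log(m/\beta)/N}.
\]
We keep the model and its reformulation, and find the budgets it actually needs. Our contributions are the following:
\begin{enumerate}
\item Put $\kappa=2$ for losses with a fixed number $K$ of concave pieces and $\kappa=1$ for arbitrary losses. For convex cells and fixed $\beta$, Theorem~\ref{thm:main} gives the guarantee with
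\begin{equation}\label{eq:rate}
\varepsilon\asymp N^{-\kappa r/d}+(m/N)^{\kappa r/(d-1)}+(m/N)^{1/2},\qquad \rho\asymp\sqrt{m/N}.
\end{equation}
An extra logarithm appears only if $2\kappa r\in\{d-1,d\}$. In high dimension, the assumption that makes the model tractable therefore doubles the exponent of $N$. With one cell, this improves the coverage radius of ordinary Wasserstein DRO. The result covers every $r\ge1$ and heavy tails.
\item Both orders in \eqref{eq:rate} are optimal, already for $K=2$. In the worst case, neither budget can make up for the other (Theorem~\ref{thm:lower}).
\item For $d>4r$, the first term of our budget grows with the number of pieces as $K^{2r/d}$. This exponent cannot be lowered below $2r/(d+3)$ (Theorem~\ref{thm:pieces}).
\end{enumerate}

The upper bound rests on two observations. The Lipschitz envelope of a concave function on a cell splits into a part shared by all cells and a part described by one convex body. Hence each cell contributes only a $(d-1)$-dimensional entropy (Lemma~\ref{lem:split}). Moreover, between a loss and its transport envelope one can insert a function from a fixed class that becomes smaller as $r$ grows (Lemma~\ref{lem:sandwich}).

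Several ingredients are borrowed. Bronshtein's entropy bounds \cite{Bron} were used to obtain $N^{-2/d}$ rates for empirical transport costs in \cite{Chizat,MNW}. For $m=r=1$ and bounded support, our upper bound follows quickly from those entropy bounds and duality. For one cell and one concave piece, the deficit defined below is the dual form of a barycentric weak transport cost \cite{GRST}. The dyadic cubes and shells come from \cite{DSS,FG}, and the sufficiency of $\rho\asymp\sqrt{m/N}$ is classical \cite{Weissman}.

Section~\ref{sec:model} states the model and analyzes its dual constraints. Section~\ref{sec:guarantee} proves the guarantee. Section~\ref{sec:lower} constructs the worst-case instances, and Section~\ref{sec:conc} closes with the questions that remain.

\textbf{Notation.} Throughout, $d\ge2$ and $r\ge1$. We fix a norm $\|\cdot\|$ on $\R^d$, with closed unit ball $B$ and dual norm $\|\cdot\|_*$. The Euclidean norm is $|\cdot|$, and $S_D$ is the support function of a set $D$. The letters $c,C,c_0,C_0,\dots$ denote positive constants that depend only on $d$, $r$ and the norm. The $\eta$-\emph{entropy} of a class is the logarithm of its $\eta$-covering number. For functions, and for tuples of functions, it refers to the supremum norm. For a nonempty set $A$ we write
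\[
f^{A}(\xi)=\sup_{\zeta\in A}\big[f(\zeta)-\|\xi-\zeta\|^r\big],\qquad
f^{A,\lambda}(\xi)=\sup_{\zeta\in A}\big[f(\zeta)-\lambda\|\xi-\zeta\|\big].
\]

\section{The data-driven model and its dual}\label{sec:model}

\subsection{Formulation of the model}

Let $\wh\xi_1,\dots,\wh\xi_N$ be independent samples from a distribution $Q^*$ on $\Xi=\Xi_1\cup\dots\cup\Xi_m\subseteq\R^d$. Put $p_i^*=Q^*(\Xi_i)$, and let $Q_i^*$ be the conditional distribution on $\Xi_i$ (any point mass in $\Xi_i$ if $p_i^*=0$). The prior information is a closed convex cone $\mathcal C\subseteq\R^m$, and $\Theta$ is the set of probability vectors in $\mathcal C$.

\begin{assumption}[Cells and order]\label{as:cells}
The cells $\Xi_i$ are nonempty, closed and convex. They have pairwise disjoint interiors, and $Q^*(\Xi_i\cap\Xi_j)=0$ for $i\ne j$. Moreover, $p^*\in\Theta$.
\end{assumption}

\begin{assumption}[Losses]\label{as:loss}
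For every $x$ in an arbitrary set $X$, the loss $f(x,\cdot)$ is $Q^*$-integrable and belongs to $\mathcal F$, where $\mathcal F$ is one of the following classes:
\begin{itemize}
\item[(C)] all maxima of $K$ concave functions $\R^d\to\R$, in which case we put $\kappa=2$;
\item[(A)] all Borel functions $\R^d\to\R$, in which case we put $\kappa=1$ and read $K$ as $1$ in all bounds.
\end{itemize}
\end{assumption}

Convex cells and class (C) form the setting of \cite[Assumption 1]{EM}.

Let $i(j)$ be the cell containing $\wh\xi_j$, and let $N_i$ be the number of samples in cell $i$. Put $\wh p_i=N_i/N$ and $O=\{i:N_i>0\}$. For $i\in O$, let $\wh Q_i$ be the empirical distribution in cell $i$. Write $\mathcal T(P,Q)$ for the optimal transport cost associated with $\|\xi-\zeta\|^r$. The model is
\[
\text{(P)}\qquad \wh J_N=\inf_{x\in X}\wh J(x),\qquad
\wh J(x)=\sup\sum_{i=1}^m p_i\,\E_{Q_i}[f(x,\xi)].
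\]
The supremum runs over vectors $p$ and distributions $Q_i$ on $\Xi_i$ under which the loss is integrable, subject to
\[
p\in\Theta,\qquad \|p-\wh p\|_1\le\rho,\qquad \sum_{i\in O}p_i\,\mathcal T(Q_i,\wh Q_i)\le\varepsilon .
\]

\textbf{Remarks.} In \cite{EM}, a cell without data receives an artificial atom at a maximizer of the loss. Leaving its conditional distribution free, as we do, gives the same value. The artificial atoms also change $\wh p$, by at most $2m/N$ in the $1$-norm. Our guarantee holds under that convention after adding $2m/N$ to $\rho$.

\subsection{Reformulation of the guarantee}

Define the \emph{deficit} of the sample by
\begin{equation}\label{eq:deficit}
\mathcal D=\sup_{f}\ \sum_{i\in O}p_i^*\Big(\E_{Q_i^*}f-\E_{\wh Q_i}f^{\Xi_i}\Big),
\end{equation}
where $f$ ranges over the $Q^*$-integrable members of $\mathcal F$. Put $w_j=p^*_{i(j)}/N_{i(j)}$. The next lemma is the usual Lagrangian argument of \cite{MEK,EM}.

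\begin{lemma}\label{lem:dual}
If $\|p^*-\wh p\|_1\le\rho$, $\varepsilon>0$ and $\varepsilon\ge\mathcal D$, then $\E_{Q^*}f(x,\xi)\le\wh J(x)$ for every $x\in X$.
\end{lemma}

\begin{proof}
Write $f=f(x,\cdot)$. In (P), take $p=p^*$ and $Q_i=Q_i^*$ for $i\notin O$. Let $V(e)$ be the supremum of $\sum_{i\in O}p_i^*\E_{Q_i}f$ over finitely supported $Q_i$ with total weighted transport cost at most $e$. It suffices to prove $V(\varepsilon)\ge\sum_{i\in O}p_i^*\E_{Q_i^*}f$, and we may assume $V(\varepsilon)<\infty$.

The function $V$ is concave and nondecreasing on $[0,\infty)$, and $V(0)$ is finite. It therefore has a supergradient $\theta\ge0$ at $\varepsilon$. Moving each sample to an arbitrary point of its cell gives
\[
V(\varepsilon)\ge\theta\varepsilon+\sum_{j=1}^N w_j\sup_{\zeta\in\Xi_{i(j)}}\big[f(\zeta)-\theta\|\zeta-\wh\xi_j\|^r\big].
\]
If $\theta=0$, the claim is immediate. If $\theta>0$, it follows by applying \eqref{eq:deficit} to $f/\theta\in\mathcal F$.
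\end{proof}

\subsection{Structure of the dual constraints}

We use two results of Bronshtein \cite{Bron}, valid for $0<\eta\le1$.
\begin{itemize}
\item The concave $1$-Lipschitz functions on $\R^d$ that vanish at $0$, restricted to $B$, have $\eta$-entropy at most $C\eta^{-d/2}$.
\item The nonempty compact convex subsets of $3B$ have $\eta$-entropy at most $C\eta^{-(d-1)/2}$ in the Hausdorff distance.
\end{itemize}
In this subsection, $A_1,\dots,A_m$ are compact convex subsets of $B$, and empty ones are ignored. Put
\[
H(\eta)=\eta^{-d/\kappa}+m\,\eta^{-(d-1)/\kappa}.
\]
Applying the first result cell by cell would give entropy $m\eta^{-d/2}$. The next lemma removes the factor $m$ from the $d$-dimensional term.

\begin{lemma}[Splitting of the envelopes]\label{lem:split}
As $g$ ranges over all concave functions $\R^d\to\R$, the tuples
\[
\Big(\big(g^{A_i,1}-\max_{A_i}g\big)\big|_{A_i}\Big)_{i\le m}
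\]
have $\eta$-entropy at most $C(\eta^{-d/2}+m\eta^{-(d-1)/2})$ for $0<\eta\le1$.
\end{lemma}

\begin{proof}
Fix $A=A_i$ and define, for $\xi\in\R^d$,
\[
\Phi_\xi(y)=\max_{\zeta\in A}\big[g(\zeta)+\langle y,\xi-\zeta\rangle\big],\qquad v(\xi)=\min_{\|y\|_*=1}\Phi_\xi(y).
\]
We claim that
\begin{equation}\label{eq:split}
g^{A,1}=\min\{g^{B,1},v\}\quad\text{on }A.
\end{equation}
By the minimax theorem, $g^{A,1}(\xi)=\min_{\|y\|_*\le1}\Phi_\xi(y)$. Together with $A\subseteq B$, this gives ``$\le$'' in \eqref{eq:split}.

For the converse, let $\xi\in A$ and let $y_1$ be a supergradient of $g$ at $\xi$. If $\|y_1\|_*\le1$, then $g^{B,1}(\xi)=g(\xi)\le g^{A,1}(\xi)$. Suppose instead that $\|y_1\|_*>1$. Since $\Phi_\xi\ge g(\xi)=\Phi_\xi(y_1)$, the point $y_1$ minimizes the convex function $\Phi_\xi$ globally. Let $y_0$ minimize it on the dual unit ball. The segment $[y_0,y_1]$ meets the dual unit sphere at a point where $\Phi_\xi\le\Phi_\xi(y_0)$. Hence $v(\xi)\le g^{A,1}(\xi)$, and \eqref{eq:split} follows.

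The function $v$ is a minimum of affine functions whose slopes have dual norm exactly one. It is therefore concave and $1$-Lipschitz, and $\min_{\xi+tB}v=v(\xi)-t$ for $t\ge0$. Let $D=3B\cap\{v\ge v(0)-1\}$. For $\xi\in B$, the number $v(\xi)-v(0)+1$ lies in $[0,2]$, so
\[
v(\xi)-v(0)+1=\max\{t\ge0:\xi+tB\subseteq D\}=\min_{\|y\|_*=1}\big[S_D(y)-\langle y,\xi\rangle\big].
\]
The right-hand side is $1$-Lipschitz in $D$ for the Hausdorff distance. Thus the functions $v-v(0)$ have $\eta$-entropy at most $C\eta^{-(d-1)/2}$ on $B$.

Put $G=g^{B,1}-g^{B,1}(0)$, which is concave and $1$-Lipschitz, and let $V_i$ be the function $v-v(0)$ associated with $A_i$. By \eqref{eq:split}, the $i$th member of the tuple equals $\min\{G+a_i,V_i+b_i\}$ for some constants $a_i,b_i$. Its values lie in $[-2,0]$, while $|G|,|V_i|\le1$ on $B$. So $a_i,b_i\ge-3$, and both constants can be truncated at $1$ without changing the minimum. It remains to cover one function $G$, the $m$ functions $V_i$ and $2m$ numbers in $[-3,1]$. The numbers contribute $2m\log(C/\eta)\le Cm\eta^{-(d-1)/2}$.
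\end{proof}

To bound the deficit, we need not approximate $f$ or $f^{A_i}$. It is enough to find a function between them. Let $\clip$ denote the projection of $\R$ onto $[-2^r,2^r]$.

\begin{lemma}[A small intermediate class]\label{lem:sandwich}
In case (A), suppose that the $A_i$ have disjoint interiors. There is a class $\mathcal H$ of tuples of Borel functions $h_i:A_i\to[-2^r,2^r]$ with two properties.
\begin{enumerate}
\item Its $\eta^r$-entropy is at most $CKH(\eta)$ for $0<\eta\le1$.
\item For all $f\in\mathcal F$ and $t\in\R^m$, some $h\in\mathcal H$ satisfies
\[
\clip(f-t_i)\le h_i\le\clip(f^{A_i}-t_i)\quad\text{on }A_i,\qquad i\le m.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Case (C), one piece.} To every concave $g$ we assign a tuple $u$ such that
\begin{equation}\label{eq:u}
g\le u_i+\max_{A_i}g\le g^{A_i}\quad\text{and}\quad -C\le u_i\le0\qquad\text{on }A_i,
\end{equation}
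and such that these tuples have $\eta^r$-entropy at most $CH(\eta)$. For $r=1$, take the tuples of Lemma~\ref{lem:split}.

Let $r>1$. For $z\in[0,2]$ we have $z^r=\max_{0\le a\le2}[ra^{r-1}z-(r-1)a^r]$. The quantity $(r-1)a^r$ is a convex function of $\lambda=ra^{r-1}$. The minimax theorem in the variables $(\zeta,\lambda)$ therefore yields
\[
g^{A_i}(\xi)=\min_{0\le a\le2}\big[g^{A_i,\,ra^{r-1}}(\xi)+(r-1)a^r\big],\qquad \xi\in A_i .
\]
For $n\ge0$, put $\lambda_n=r2^{(1-n)(r-1)}$ and $e_n=(r-1)2^{-nr}$. The envelope $g^{A_i,\lambda}$ is nonincreasing in $\lambda$. Considering $a\in(2^{-n},2^{1-n}]$, and letting $n\to\infty$ if $a=0$, we obtain
\begin{equation}\label{eq:scales}
g^{A_i}\ge\inf_{n\ge0}\big[g^{A_i,\lambda_n}+e_n\big]\quad\text{on }A_i .
\end{equation}
Apply Lemma~\ref{lem:split} to $g/\lambda_n$, noting that $e_n/\lambda_n$ is a constant multiple of $2^{-n}$. After shifting a net upwards, we get a finite set $\mathcal N_n$ of continuous tuples with $\log\#\mathcal N_n\le CH(2^{-n})$. It does not depend on $g$, and for each $g$ it contains a tuple $u^n$ such that
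\[
g^{A_i,\lambda_n}\le u_i^n+\max_{A_i}g\le g^{A_i,\lambda_n}+e_n\quad\text{on }A_i,\qquad i\le m .
\]
Set $u=\inf_n u^n$. Then \eqref{eq:u} follows from \eqref{eq:scales}, from $g\le g^{A_i,\lambda_n}$ on $A_i$, and from $u_i^n\ge-2\lambda_0$.

If $n'>n$, then $\lambda_{n'}<\lambda_n$, so $u^{n'}\ge u^n-e_n$. Hence $u$ is within $e_n$ of $\min_{k\le n}u^k$. The logarithm of the number of such minima is at most $C\sum_{k\le n}H(2^{-k})\le CH(2^{-n})$. This is the required entropy bound.

\emph{Case (C), $K$ pieces.} Let $f=\max_k g_k$, so that $f^{A_i}=\max_k g_k^{A_i}$. Let $u^{(k)}$ be the tuple assigned to $g_k$, and put
\[
h_i=\max_{k\le K}\clip\big(u_i^{(k)}+a_{ik}\big),\qquad a_{ik}=\max_{A_i}g_k-t_i .
\]
Property 2 follows from \eqref{eq:u}. Since $-C\le u_i^{(k)}\le0$, the numbers $a_{ik}$ can be restricted to a fixed bounded interval without changing $h$. Covering the $K$ tuples and the $Km$ numbers gives property 1.

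\emph{Case (A).} Fix $i$ and put $\bar f=\clip(f-t_i)$. Since $\clip$ is nondecreasing and $1$-Lipschitz, $\bar f^{A_i}\le\clip(f^{A_i}-t_i)$. For $\xi\in A_i$, let $F_0=A_i$. For $k\ge1$, let $F_k$ be the intersection of $A_i$ with the half-open dyadic cube of side $2^{-k}$ that contains $\xi$. The diameter of $F_k$ is at most $C_12^{-k}$. With $z_k=\sup_{F_k}\bar f$, define
\[
h_i(\xi)=z_0-\sum_{k\ge0}\min\big\{z_k-z_{k+1},\,(C_12^{-k})^r\big\}.
\]
Then $h_i(\xi)\ge\lim_k z_k\ge\bar f(\xi)$. Also, $\bar f^{A_i}(\xi)\ge z_k-(C_12^{-k})^r$ for every $k$. If some term of the sum is truncated, the first such index gives $h_i(\xi)\le\bar f^{A_i}(\xi)$. Otherwise the same inequality follows by letting $k\to\infty$. This proves property 2.

A cube that meets $A_i$ lies in its interior or meets its boundary. At level $k$, there are at most $C2^{kd}$ cubes of the first kind, summed over $i$, because the interiors are disjoint. By convexity, there are at most $C2^{k(d-1)}$ of the second kind for each $i$. So there are at most $CH(2^{-k})$ sets $F_k$ in total.

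The $k$th term of the sum is constant on the sets $F_{k+1}$. To approximate $h$ within $C2^{-nr}$, discard the terms with $k\ge n$. Round $z_0$ to precision $2^{-nr}$, and round the $k$th term to precision $2^{-nr+k-n}$. The logarithm of the number of outcomes is at most
\[
C\sum_{k\le n}(1+n-k)H(2^{-k})\le CH(2^{-n}).\qedhere
\]
\end{proof}

\section{On out-of-sample performance guarantees}\label{sec:guarantee}

As in \cite{MEK,EM}, we want $\wh J_N$ to be a \emph{certificate} for a minimizer $\wh x_N$ of (P), in the sense that
\begin{equation}\label{eq:guarantee}
\Prob\Big[\E_{Q^*}f(\wh x_N,\xi)\le\wh J_N\Big]\ge1-\beta .
\end{equation}
The following condition replaces the light-tail assumption of those papers.

\begin{assumption}[Finite moment]\label{as:moment}
There are $s>2$ and $M\in(0,\infty)$ such that $(\E_{Q^*}\|\xi\|^{rs})^{1/s}\le M$.
\end{assumption}

For $n\ge1$, put
\[
\tau_j(n)=\begin{cases}n^{-1/2},&j<2\kappa r,\\ n^{-1/2}\log(en),&j=2\kappa r,\\ n^{-\kappa r/j},&j>2\kappa r,\end{cases}
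\qquad\text{and}\qquad
\tau=\tau_d\Big(\frac NK\Big)+\tau_{d-1}\Big(\frac N{Km}\Big).
\]

\begin{theorem}[Moment inequality for the deficit]\label{thm:moment}
Let Assumptions \ref{as:cells}--\ref{as:moment} hold and let $N\ge Km$. Then $\mathcal D$ is bounded above by a nonnegative random variable whose $L^s$-norm is at most
\[
C\,\frac{s}{s-2}\,M\big(\tau+\sqrt{s/N}\big).
\]
\end{theorem}

\begin{proof}
The class $\mathcal F$ is invariant under dilations of the argument and under positive multiples, so we may assume $M=1$. Put $\psi(\xi)=1+\|\xi\|^r$. Consider the shells $R_0=B$ and $R_l=2^lB\setminus2^{l-1}B$ for $l\ge1$, with masses $\mu_l=Q^*(R_l)$. Markov's inequality gives $\mu_l\le2^{-(l-1)rs}$ for $l\ge1$. Hence
\begin{equation}\label{eq:shells}
\sum_{l\ge0}2^{lr}\sqrt{\mu_l}\le C\frac s{s-2}.
\end{equation}

\emph{Step 1: reduction to the intermediate class.} Let $\mathcal H_l$ be the class of Lemma~\ref{lem:sandwich} for the sets $\Xi_i\cap2^lB$, with lengths rescaled by $2^l$ and values by $2^{lr}$. Let $\mathcal G$ consist of the tuples $h$ that agree on each shell $R_l$ with a member of $\mathcal H_l$. They satisfy $|h_i|\le4^r\psi$. Each $\mathcal H_l$ is separable, so the suprema below are measurable.

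Given $f\in\mathcal F$ and $i\in O$, put $t_i=\sup_{\zeta\in\Xi_i}[f(\zeta)-2^r\|\zeta\|^r]$. Since $\|\xi-\zeta\|^r\le2^r(\|\xi\|^r+\|\zeta\|^r)$, we have
\[
f(\xi)\le t_i+2^r\|\xi\|^r,\qquad f^{\Xi_i}(\xi)\ge t_i-2^r\|\xi\|^r\qquad(\xi\in\Xi_i).
\]
If some $t_i$ is infinite, then $f$ contributes $-\infty$ to \eqref{eq:deficit}. Otherwise, on $2^lB$, clipping to $[-2^{(l+1)r},2^{(l+1)r}]$ does not decrease $f-t_i$ and does not increase $f^{\Xi_i}-t_i$. Also $f^{\Xi_i\cap2^lB}\le f^{\Xi_i}$. Lemma~\ref{lem:sandwich} thus provides $h\in\mathcal G$ with
\[
f-t_i\le h_i\le f^{\Xi_i}-t_i\quad\text{on }\Xi_i,\qquad i\in O .
\]
The constants $t_i$ cancel in \eqref{eq:deficit}. Put $w_j'=\min\{w_j,1/N\}$ and $U_i=(p_i^*-N_i/N)_+$. The differences $w_j-w_j'$ sum to $U_i$ over an occupied cell $i$. Therefore $\mathcal D\le Y+4^rZ$, where
\[
Y=\sup_{h\in\mathcal G}\sum_{j=1}^Nw_j'\Big(\E_{Q^*_{i(j)}}h_{i(j)}-h_{i(j)}(\wh\xi_j)\Big),\qquad
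Z=\sum_{i\in O}U_i\big(\E_{Q_i^*}\psi+\E_{\wh Q_i}\psi\big).
\]

\emph{Step 2: the mean of $Y$.} Let $\E'$ denote expectation given the labels $i(1),\dots,i(N)$. Given the labels, the samples are independent with laws $Q^*_{i(j)}$. Put $W_l=\sum_jw_j'\mathbf 1_{R_l}(\wh\xi_j)$. Then
\[
\E'W_l\le\mu_l,\qquad \sum_j(w_j')^2\,\mathbf 1_{R_l}(\wh\xi_j)\le W_l/N .
\]
Split $Y$ over the shells and symmetrize. Given the sample, the Rademacher process for shell $l$ has increments bounded by $W_l\|h-h'\|_\infty$. They are also sub-Gaussian with parameter $\sqrt{W_l/N}\,\|h-h'\|_\infty$. Dudley's truncated entropy bound \cite[Chapter 5]{Wain} and Jensen's inequality show that, for $0<\delta\le1$, shell $l$ contributes at most
\[
C2^{lr}\bigg[\delta\mu_l+\sqrt{\frac{K\mu_l}N}\Big(\sqrt m+\int_\delta^1\sqrt{H(u^{1/r})}\,du\Big)\bigg]
\]
to $\E'Y$. Choose $\delta=\max\{(K/N)^{\kappa r/d},(Km/N)^{\kappa r/(d-1)}\}$. For $n\ge1$ and $j\in\{d-1,d\}$,
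\[
n^{-\kappa r/j}+n^{-1/2}\Big(1+\int_{n^{-\kappa r/j}}^1u^{-j/(2\kappa r)}\,du\Big)\le C\tau_j(n).
\]
Using $\mu_l\le\sqrt{\mu_l}$ and \eqref{eq:shells}, we conclude that $\E'Y\le C\frac s{s-2}\tau$.

\emph{Step 3: the fluctuations of $Y$.} Let $\sigma_i=(\E_{Q_i^*}\psi^s)^{1/s}$. Jensen's inequality gives $\sum_ip_i^*\sigma_i^2\le4$. Given the labels, the Doob martingale of $Y$ has differences
\[
|d_j|\le4^rw_j'\big(\psi(\wh\xi_j)+\E_{Q^*_{i(j)}}\psi\big).
\]
For $s\ge2$, martingale differences satisfy $\|\sum_jd_j\|_{L^s}^2\le(s-1)\sum_j\|d_j\|_{L^s}^2$ \cite{Rio}. Therefore
\[
\big(\E'|Y-\E'Y|^s\big)^{2/s}\le Cs\sum_j(w_j')^2\sigma_{i(j)}^2\le\frac{Cs}N\sum_ip_i^*\sigma_i^2\le\frac{Cs}N .
\]

\emph{Step 4: the term $Z$.} Minkowski's inequality gives $(\E'Z^s)^{1/s}\le2\sum_i\sigma_iU_i$. We have $\E U_i\le\sqrt{p_i^*/N}$, so $\E\sum_i\sigma_iU_i\le2\sqrt{m/N}$. The lower Chernoff bound $\Prob[U_i>t]\le\exp(-Nt^2/(2p_i^*))$ implies
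\[
\E e^{\lambda(U_i-\E U_i)}\le e^{C\lambda^2p_i^*/N}.
\]
Multinomial counts are negatively associated \cite{JP}. In particular, for nonnegative nonincreasing functions of distinct counts, the mean of the product is at most the product of the means. For $\lambda\ge0$, this yields
\[
\E\exp\Big(\lambda\sum_i\sigma_i(U_i-\E U_i)\Big)\le e^{C\lambda^2/N}.
\]
It follows that $\|Z\|_{L^s}\le C(\sqrt m+\sqrt s)/\sqrt N$. Since $\sqrt{m/N}\le\tau$, the variable $Y_++4^rZ$ satisfies the stated bound.
\end{proof}

We can now state the main result.

\begin{theorem}[Finite sample guarantee]\label{thm:main}
Let Assumptions \ref{as:cells}--\ref{as:moment} hold, and let $N\ge Km$ and $\beta\in(0,1)$. Suppose that
\[
\rho\ge\sqrt{\frac mN}+\sqrt{\frac{2\log(2/\beta)}N},\qquad
\varepsilon\ge\frac{C\,s\,M}{(s-2)\,\beta^{1/s}}\bigg[\tau_d\Big(\frac NK\Big)+\tau_{d-1}\Big(\frac N{Km}\Big)+\sqrt{\frac sN}\,\bigg].
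\]
Then, with probability at least $1-\beta$, the ambiguity set is nonempty and
\[
\E_{Q^*}f(x,\xi)\le\wh J(x)\qquad\text{for all }x\in X .
\]
The same event serves for all decision sets and all losses satisfying Assumption~\ref{as:loss}. In particular, \eqref{eq:guarantee} holds.
\end{theorem}

\begin{proof}
We have $\E\|\wh p-p^*\|_1\le\sqrt{m/N}$, and changing one sample changes this norm by at most $2/N$. McDiarmid's inequality gives $\Prob[\|\wh p-p^*\|_1>\rho]\le\beta/2$. By Theorem~\ref{thm:moment} and Markov's inequality, $\mathcal D\le\varepsilon$ outside an event of probability $\beta/2$. On the remaining event $p^*$ is feasible, and Lemma~\ref{lem:dual} applies.
\end{proof}

The smaller budget yields a faster rate of convergence for the certificate.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, let $\Xi$ have finite diameter $\Delta$. Suppose that the true optimal value $J^*$ is attained at $x^*$, and that $f(x^*,\cdot)$ is $L$-Lipschitz. With probability at least $1-2\beta$,
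\[
J^*\le\E_{Q^*}f(\wh x_N,\xi)\le\wh J_N\le J^*+L\big(\varepsilon^{1/r}+\Delta\rho\big).
\]
\end{corollary}

\begin{proof}
By Jensen's inequality, transport raises the cost of $x^*$ by at most $L\varepsilon^{1/r}$. Reweighting raises it by at most $L\Delta\rho/2$. By Hoeffding's inequality, the sample average of $f(x^*,\cdot)$ is at most $J^*+L\Delta\rho/2$ with probability at least $1-\beta$. Combine these bounds with $\wh J_N\le\wh J(x^*)$ and Theorem~\ref{thm:main}.
\end{proof}

\textbf{Remarks.}
\begin{enumerate}
\item \emph{Confidence level.} If $Q^*$ has bounded support or light tails, take $s=3+\log(1/\beta)$, so that $\beta^{-1/s}\le e$. For bounded support, $\beta$ then enters only through an additive term of order $\sqrt{\log(1/\beta)/N}$. If $\E_{Q^*}\exp(\gamma\|\xi\|^a)<\infty$ for some $a,\gamma>0$, one can take $M=O(s^{r/a})$.
\item \emph{Separable objective function.} As in \cite[Theorem 3]{EM}, suppose that $\xi$ consists of blocks and that the cells are products of closed convex sets. Suppose also that the transport cost is a sum over the blocks, and that the loss is a sum of class (C) functions of single blocks. The envelopes $f^{\Xi_i}$ then split, so the deficit is at most the sum of the deficits of the blocks. In case (C), the proof of Theorem~\ref{thm:moment} uses the labels of the samples but never the disjointness of the cells. It therefore applies to each block, and the budgets add. A scalar block can be embedded in $\R^2$, and it costs $O(\sqrt{Km/N})$ for fixed $\beta$, $s$ and $M$.
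\end{enumerate}

\section{Worst-case instances}\label{sec:lower}

An \emph{instance} consists of cells, an order cone, a distribution and a loss satisfying Assumptions \ref{as:cells} and \ref{as:loss}, with $\Xi\subseteq[0,1]^d$. We say that the certificate \emph{fails} if $\wh J_N<\E_{Q^*}f(x,\xi)$ for every $x\in X$. In each construction we finish by subtracting $\E_{Q^*}f(x,\xi)$ from the loss, so that all decisions have true cost zero. It is then enough to find one decision $x$, depending on the sample, with $\wh J(x)<\E_{Q^*}f(x,\xi)$.

\subsection{Sample size and number of cells}

\begin{theorem}[Optimality of the budgets]\label{thm:lower}
Let $N\ge C_0m$, and consider class (A) or class (C) with $K=2$.
\begin{enumerate}
\item There is an instance in which, with probability greater than $1/5$, the certificate fails simultaneously for all $\rho\ge0$ and all
\[
\varepsilon\le c\Big[N^{-\kappa r/d}+(m/N)^{\kappa r/(d-1)}+(m/N)^{1/2}\Big].
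\]
\item If $m\ge4$, there is an instance in which, with probability greater than $1/5$, the certificate fails simultaneously for all $\varepsilon\ge0$ and all $\rho\le c\sqrt{m/N}$.
\end{enumerate}
In these instances $X$ is a box and the loss is convex in $x$.
\end{theorem}

\begin{proof}
Put $n=N/m$. We first record two facts. The expected fraction of cells without data is at most $e^{-n}$ when $p^*$ is uniform. For large $C_0$, at least $3m/4$ cells are then occupied with probability at least $4/5$.

Next, a binomial variable $T$ with parameters $k\ge2$ and $\pi\in[1/k,1-1/k]$ satisfies $\E|T-\E T|\ge\sqrt{\operatorname{Var}(T)/2}$ \cite{BK}. The same is clear for $k=1$ and $\pi=1/2$. If $S$ is a positive combination of such absolute deviations, Minkowski's inequality gives $\E S^2\le2(\E S)^2$. By the Paley--Zygmund inequality,
\begin{equation}\label{eq:PZ}
\Prob[S\ge\E S/4]\ge9/32 .
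\end{equation}

For part 1, it suffices to treat the three terms separately. Either of the first two can be ignored when its exponent is at least $1/2$.

\emph{Ordered slabs.} Write $\xi=(y,t)\in[0,1]^{d-1}\times[0,1]$ and put $t_i=(i-1)/m$. Take
\[
\Xi_i=[0,1]^{d-1}\times[t_i,t_{i+1}],\qquad \mathcal C=\{0\le p_1\le\dots\le p_m\},\qquad
Q^*=\frac1m\sum_{i=1}^m\nu\otimes\delta_{t_i+\gamma}.
\]
Here $\nu$ is a finitely supported distribution, and $\gamma\in(0,1/m)$ is chosen last. Let $\chi_i:\R\to[0,1]$ be smooth functions with disjoint compact supports and $\chi_i(t_i)=1$. The loss has the form
\[
f(x,y,t)=F_x(y,t)-L(t+t^2),
\]
where $F_x$ is bounded and Lipschitz on the cube, uniformly in $x$. For large $L$, the loss decreases in $t$ on the cube, and $\min_yf(x,y,t_i)\ge\max_yf(x,y,t_{i+1})$.

Let $z_i$ be the mean of $f(x,y,t_i)$ over the samples in cell $i$, or its maximum over $y$ if the cell has no data. Then $z_1\ge\dots\ge z_m$. Chebyshev's sum inequality gives $\sum_ip_iz_i\le\frac1m\sum_iz_i$ for every $p\in\Theta$. The order cone thus makes the budget $\rho$ useless to the adversary.

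Suppose that $F_x(y,t_i)\le F_x(y',t_i)+\omega(|y-y'|^r)$ for all $y$ and all atoms $y'$ of $\nu$, where $\omega$ is concave and increasing with $\omega(0)=0$. Jensen's inequality gives, for every $\rho$,
\begin{equation}\label{eq:slab}
\wh J(x)-\E_{Q^*}f(x,\xi)\le\omega(C\varepsilon)+\frac1m\sum_{i=1}^m\Delta_i(x)+o(1)\qquad(\gamma\to0).
\end{equation}
Here $\Delta_i(x)$ is the empirical mean of $F_x(\cdot,t_i)$ in cell $i$ (its maximum if there are no data), minus its mean under $\nu$. The error term is deterministic and uniform in $x$. The law of the $\Delta_i$ does not depend on $\gamma$.

\emph{The term $(m/N)^{1/2}$.} Let $\nu$ be uniform on the two points $0$ and $(1,0,\dots,0)$. For $x\in[-1,1]^m$, put
\[
F_x(y,t)=\max_{k\in\{0,1\}}\Big[k\sum_ix_i\chi_i(t)-4|y_1-k|\Big].
\]
For large $L$, the loss is a maximum of two concave functions. The function $F_x(\cdot,t_i)$ takes the values $0$ and $x_i$ at the two atoms. Starting from an atom, it does not increase if $y_1$ moves by at most $1/2$, and it never increases by more than $1$. So we can take $\omega(u)=2^ru$.

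Let $\wh\pi_i$ be the fraction of samples in cell $i$ with $y_1=1$. Choose $x_i=-\operatorname{sign}(\wh\pi_i-1/2)$ for $i\in O$, and $x_i=0$ otherwise. Then
\[
\frac1m\sum_i\Delta_i(x)=-S,\qquad S=\frac1m\sum_{i\in O}|\wh\pi_i-1/2| .
\]
At least half of the cells have $N_i\le2n$. With probability at least $4/5$, at least $m/4$ cells therefore have $1\le N_i\le2n$, and then the mean of $S$ given the labels is at least $cn^{-1/2}$. By \eqref{eq:PZ}, applied given the labels, $S\ge cn^{-1/2}$ with probability at least $\frac45\cdot\frac9{32}>\frac15$. For small $\gamma$, \eqref{eq:slab} gives failure for all $\varepsilon\le cn^{-1/2}$.

\emph{The term $(m/N)^{\kappa r/(d-1)}$.} We may assume $\kappa/(d-1)<1/2$. We use the usual perturbation by bumps. Fix a smooth function $\varphi$ with values in $[0,1]$, support in $\{|y|<1/2\}$, $\varphi(0)=c_0>0$, and Hessian of operator norm at most $1$. Let $\nu$ be uniform on a grid $\{y_b\}$ with at least $8n$ points and spacing $\eta\asymp n^{-1/(d-1)}$. For $x_{ib}\in[-1,0]$, put
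\[
F_x(y,t)=-(\kappa-1)|y|^2+\eta^\kappa\sum_{i,b}x_{ib}\,\chi_i(t)\,\varphi\Big(\frac{y-y_b}\eta\Big).
\]
If $\kappa=2$, the Hessian in $y$ is at most $-I$, and the other second derivatives are bounded uniformly in $x$. The loss is then concave for large $L$. For both values of $\kappa$, $F_x$ is $C$-Lipschitz in $y$ on the cube, so we can take $\omega(u)=Cu^{1/r}$.

Choose $x_{ib}=-1$ if $y_b$ was observed in cell $i$, and $x_{ib}=0$ otherwise. At most one eighth of all atoms are observed. The bumps therefore contribute at most $-c_0\eta^\kappa(\#O/m-1/8)$ to $\frac1m\sum_i\Delta_i(x)$. The contribution of the quadratic term has expected absolute value at most
\[
C\,\E\max\{N_1,1\}^{-1/2}\le Cn^{-1/2}.
\]
For large $C_0$, this is an arbitrarily small multiple of $\eta^\kappa$. Hence $\frac1m\sum_i\Delta_i(x)\le-c_0\eta^\kappa/2$ with probability at least $1/2$. By \eqref{eq:slab}, the certificate then fails for all $\varepsilon\le c\eta^{\kappa r}$.

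\emph{The term $N^{-\kappa r/d}$.} We may assume $\kappa/d<1/2$. Let $\Xi_1$ be the half $\{t\le1/2\}$ of the cube, and cut the other half into $m-1$ slabs. If $m=1$, let $\Xi_1$ be the whole cube. Use the cone $\{p_1\ge\dots\ge p_m\ge0\}$. Let $Q^*$ be uniform on a grid $\{\xi_b\}\subseteq[0,1/4]^d$ with at least $8N$ points and spacing $\eta\asymp N^{-1/d}$. With a $d$-dimensional bump $\varphi$ and $x_b\in[-1,0]$, put
\[
f(x,\xi)=-(\kappa-1)|\xi|^2+\eta^\kappa\sum_bx_b\,\varphi\Big(\frac{\xi-\xi_b}\eta\Big)-4(d+1)(t-1/4)_+ .
\]
This loss is $C$-Lipschitz on the cube, and it is concave if $\kappa=2$. Its values on the other cells are below its values at all atoms. So $\wh J(x)$ exceeds the sample average by at most $C\varepsilon^{1/r}$, whatever $\rho$ is.

Take $x_b=-1$ at the observed atoms and $x_b=0$ elsewhere. By Chebyshev's inequality, with probability at least $1/2$, the sample average is below the true cost by at least $\frac78c_0\eta^\kappa-CN^{-1/2}\ge c_0\eta^\kappa/2$. This completes part 1.

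\emph{The budget $\rho$.} Take a convex polygon in $[0,1]^2\times\{0\}^{d-2}$ with vertices $v_1,\dots,v_{m-1}$, and let $\Xi$ be its product with $[0,1]^{d-2}$. Choose affine functions $\ell_i$ of the first two coordinates, with $\ell_i(v_i)=1$ and $\ell_i\le0$ at the other vertices. For small $\gamma$, the corners $\Xi_i=\Xi\cap\{\ell_i\ge1-\gamma\}$ are disjoint. The closure $\Xi_m$ of the remainder is convex.

Let $\mathcal C=\R^m_+$, let $Q^*$ be uniform on the vertices, and put $f(x,\xi)=-\sum_{i<m}x_i\,(\ell_i(\xi))_+$ for $x\in[0,1]^{m-1}$. If $x$ is the indicator of $\{i:\wh p_i>p_i^*\}$, then for every $\varepsilon$,
\[
\wh J(x)-\E_{Q^*}f(x,\xi)\le\gamma+\tfrac12\rho-\tfrac12\|\wh p-p^*\|_1 .
\]
By \eqref{eq:PZ}, $\|\wh p-p^*\|_1\ge c\sqrt{m/N}$ with probability at least $9/32$. Taking $\gamma$ small proves part 2.

In all four constructions the true cost is affine in $x$, so subtracting it preserves convexity in $x$.
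\end{proof}

\subsection{Number of concave pieces}

Repeating the last bump construction in $K$ subcubes would give a factor of only $K^{r/d}$. A larger factor is obtained by interleaving the pieces. We use the classical correspondence between balls and hyperplane sections of a paraboloid, and we place points on spheres in the spirit of Behrend \cite{Behrend}.

\begin{theorem}[Dependence on the number of pieces]\label{thm:pieces}
Let $d\ge5$ and $m=1$. For every $K$ and all sufficiently large $N$, there is an instance of class (C) in which, with probability at least $1/2$, the certificate fails for all
\[
\varepsilon\le c\,K^{2r/(d+3)}N^{-2r/d}.
\]
The constant $c$ does not depend on $K$.
\end{theorem}

\begin{proof}
For bounded $K$, use the concave instance constructed for the term $N^{-2r/d}$. So assume that $K$ is large. For a lattice spacing $R$ to be fixed below, put
\[
\eta=C_1K^{-2/(d+3)},\qquad b=c_1\eta^{-1/d}R,\qquad w=\eta b,\qquad a=b/\eta .
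\]
For large $K$ we have $R\le b\le a$.

\emph{Points and colors.} Call a Euclidean unit vector $u$ \emph{good} if $|\langle v,u\rangle|\ge w$ for all $v\in R\mathbb Z^d$ with $0<|v|<b$. The fraction of the sphere that is not good is at most
\[
C\sum_{v\in R\mathbb Z^d,\ 0<|v|<b}\frac w{|v|}\le C\eta(b/R)^d=Cc_1^d\le\frac12
\]
for small $c_1$. A maximal $\sqrt\eta$-separated set $U$ of good vectors therefore has $\#U\asymp\eta^{-(d-1)/2}$. Let
\[
P=\big\{z+Ru/4:\ z\in R\mathbb Z^d\cap[1/4,3/4]^d,\ u\in U\big\}.
\]
Color the point $z+Ru/4$ by $u$ together with the residue of $\lfloor\langle z,u\rangle/w\rfloor$ modulo $\lceil\eta^{-2}\rceil+1$. For large $C_1$, there are at most $K$ colors. The difference $v$ of two distinct points with the same color, and direction $u$, satisfies
\begin{equation}\label{eq:colors}
\big(|\langle v,u\rangle|<w\ \text{ and }\ |v|\ge b\big)\qquad\text{or}\qquad|\langle v,u\rangle|\ge a .
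\end{equation}
In particular, each color class $P_k$ is $b$-separated. Choose $R$ so that $2N\le\#P\le CN$. For large $N$ we have $a\le1$. Since $R^{-d}\eta^{-(d-1)/2}\asymp N$,
\[
\delta:=bR/16\asymp\eta^{-1}N^{-2/d}\asymp K^{2/(d+3)}N^{-2/d}.
\]

\emph{Empty balls.} The \emph{depth} of a point $\zeta$ in a Euclidean ball with center $o$ and radius $\varrho$ is $\varrho^2-|\zeta-o|^2$. We claim that, for every $\xi\in P$ and every color $k$, some ball of radius at most $1$ has depth at least $\delta$ at $\xi$ and depth at most $0$ on $P_k\setminus\{\xi\}$.

If no point of $P_k\setminus\{\xi\}$ is closer than $b/2$ to $\xi$, take the ball with center $\xi$ and radius $b/2$. Otherwise let $\xi_0$ be such a point, and put $t=|\xi-\xi_0|<b/2$.
\begin{itemize}
\item Suppose that $\xi$ and $\xi_0$ come from different lattice points. Then $t\ge R/2$. Take the ball of radius $b/2$ that has $\xi_0$ on its boundary and its center on the ray from $\xi_0$ through $\xi$. Its interior misses the $b$-separated set $P_k$. The depth of $\xi$ is $t(b-t)\ge bR/4$.
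\item Suppose that $\xi_0=z+Ru/4$ and $\xi=z+Ru'/4$. Take the ball with center $\xi_0-au/2$ and radius $a/2$. The depth of $\zeta$ is $a\langle\xi_0-\zeta,u\rangle-|\xi_0-\zeta|^2$. This is nonpositive on $P_k$, by \eqref{eq:colors} and $aw=b^2$. At $\xi$ it equals $|u-u'|^2(aR/8-R^2/16)\ge\eta aR/16=\delta$.
\end{itemize}
This proves the claim. Denote the depth function of the chosen ball by $D_{\xi,k}$.

\emph{The instance.} Let $\Xi=[0,1]^d$ and let $Q^*$ be uniform on $P$. The decisions are the nonempty subsets $T\subseteq P$, and
\[
f(T,\zeta)=\max_k\ \min_{\xi\in T}\big[-|\zeta|^2-D_{\xi,k}(\zeta)\big].
\]
Each bracket is affine in $\zeta$, with slope at most $C$. So the loss is $C$-Lipschitz and has at most $K$ concave pieces. By the claim, $f(T,\zeta)+|\zeta|^2$ is at most $-\delta$ on $T$ and at least $0$ on $P\setminus T$.

Let $T$ be the set of observed points. The signed measure $\wh Q_1-Q^*$ is positive on $T$, where it has mass at least $1/2$, and negative on $P\setminus T$. The term $|\zeta|^2$ has sampling error at most $CN^{-1/2}$ with probability at least $1/2$. On that event,
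\[
\wh J(T)-\E_{Q^*}f(T,\xi)\le C\varepsilon^{1/r}-\delta/2+CN^{-1/2}.
\]
Since $d\ge5$, the right-hand side is negative for large $N$ and $\varepsilon\le c\delta^r$.
\end{proof}

\section{Conclusions}\label{sec:conc}

We have shown that the piecewise concave structure used to solve partition-based DRO also lowers the transport budget it needs. Take bounded support, a fixed $\beta\le1/5$, a fixed $K\ge2$, and $N$ at least a constant multiple of $m$. Outside the critical dimensions, the smallest budget that is valid for all such instances has order
\[
N^{-2r/d}+(m/N)^{2r/(d-1)}+(m/N)^{1/2}.
\]
For arbitrary losses, the same statement holds with $r$ in place of $2r$. The optimization problem itself is unchanged.

Three matters are left open. When $2\kappa r\in\{d-1,d\}$, our bounds can differ by a logarithm. For $d>4r$, we locate the optimal exponent of $K$ only between $2r/(d+3)$ and $2r/d$. Finally, our constants are not explicit, so the results prescribe how the budgets should scale and do not replace their numerical calibration.

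\end{document}
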